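# Smooth Self-Play in Zero-Sum Markov Games: Every Uncoupled Smoothing Is Intractable and Unstable

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum matrix games, smoothing the best response is harmless: the smoothed equilibrium is unique, and smooth fictitious play finds it. Decentralized methods for zero-sum Markov games, such as smooth fictitious self-play (FSP), apply the same smoothing at every state. At a fixed temperature, however, they are only known to approach a neighborhood of a Nash equilibrium. We show that no choice of smoothing restores the matrix-game picture. Let each player turn its own marginalized Q-values into a policy through any continuous monotone approximation of the best response, and add any sublinear bonus to its own value. There is an absolute constant $\gamma_0<1$, independent of these choices, such that finding an approximate fixed point is PPAD-hard for all discount factors $\gamma\ge\gamma_0$ and all small temperatures. Moreover, every nondegenerate differentiable finite-memory learner that implements such a rule has a zero-sum game in which its only rest point is unstable. For the entropy-regularized game underlying smooth FSP, hardness holds from $\gamma=0.99$, and we locate the boundary of tractability, up to a constant factor, in terms of the players' influence on the transitions.

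## 1 Introduction

Self-play rarely uses exact best responses. Players instead use softmax policies, entropy bonuses or perturbed payoffs. In zero-sum matrix games this is well justified, since each player can smooth on its own and smooth fictitious play converges to the unique smoothed equilibrium (Hofbauer & Sandholm, 2002; Hofbauer & Hopkins, 2005).

The paper *Policy Optimization in Zero-Sum Markov Games: Fictitious Self-Play Provably Attains Nash Equilibria*, cited below as [FSP], carries this idea to Markov games. Each player averages its marginalized Q-functions, plays a softmax of the average, and credits itself with its own entropy. The method is *uncoupled*: a player sees the opponent only through its own Q-values. Its guarantee is weaker than the matrix-game theorem in two ways. It requires the players to have little influence on each other, and it gives convergence only to a neighborhood.

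One might hope to obtain the full analogue with a different regularizer, value backup or timescale. We prove that there is an obstruction common to all of these choices.

**Contribution.** We establish three results.

1. For every uncoupled smoothing rule, finding an approximate rest point in a two-action zero-sum Markov game is PPAD-hard (Theorem 4.1). The discount threshold is the same for all rules, so tuning the rule to the discount factor does not help.
2. Without any complexity assumption, every local learner that implements such a rule fails to converge in some zero-sum game, from almost every initialization (Theorem 4.2).
3. For the regularized game of [FSP], the critical influence on the transitions has order $1-\gamma$. Below it, value iteration contracts at every temperature. Above it, even a sufficiently large constant-factor improvement over ignoring the regularizer is PPAD-hard (Theorem 4.3).

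**Related Work.** Convergence to equilibrium in zero-sum Markov games is known by three routes. The first avoids smoothing (Leslie et al., 2020; Wei et al., 2021; Sayin et al., 2022). The second charges each player for the opponent's regularizer, which keeps the game zero-sum (Cen et al., 2021; 2023; Baudin & Laraki, 2022). The third lets the temperature vanish, or accepts a bias (Sayin et al., 2021; Cai et al., 2023; Chen et al., 2024). Cen et al. (2023) ask whether the exchange of entropies in the second route can be removed, and Cai et al. (2023) remove it by taking the third route. Our results explain why it cannot simply be dropped at a fixed temperature.

With one player, the Boltzmann backup can have several fixed points, but non-expansive alternatives exist (Asadi & Littman, 2017; Geist et al., 2019; Miahi et al., 2023). Our theorem also covers rules that are non-expansive for one player.

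PPAD-hardness is known for *general-sum* Markov games (Daskalakis et al., 2023; Jin et al., 2023; Farina et al., 2026). We borrow from this line the idea of gates in which one player's choice sets the other's value, and we reduce from Pure-Circuit (Deligkas et al., 2022). Theorem 4.2 is in the spirit of Hart & Mas-Colell (2003) and Toonsi & Shamma (2023), who treat general-sum normal-form games. Its proof uses the classical idea of a ring oscillator.

## 2 Background

**Zero-Sum Markov Games.** A game has a finite state space, finite action sets $\mathcal A^1,\mathcal A^2$, a transition kernel $P$, rewards $r_1=-r_2\in[-1,1]$ and a discount factor $\gamma\in(0,1)$. Unless stated otherwise, $\mathcal A^1=\mathcal A^2=\{0,1\}$. Given value functions $V_i$, we write $Q_i=r_i+\gamma PV_i$. The *influence* of the players on the transitions is
$$\iota=\max_{s}\max_{a,a'\in\mathcal A^1\times\mathcal A^2}\mathrm{TV}\big(P(\cdot\,|\,s,a),P(\cdot\,|\,s,a')\big).$$

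**Regularized Markov Games.** Following [FSP], let $V^\pi_{(i)}$ be the value of the stationary policy pair $\pi$ under the reward $r_i+\lambda H(\pi^i(\cdot\,|\,s))$, where $H$ is the Shannon entropy. The *regularized gap* is
$$\mathrm{Gap}_\lambda(\pi)=\max_{i,\,s,\,\hat\pi^i}\Big[V_{(i)}^{\hat\pi^i,\pi^{-i}}(s)-V_{(i)}^\pi(s)\Big].$$
A *regularized equilibrium* is a pair with zero gap.

## 3 Uncoupled Smoothing for Zero-Sum Markov Games

### 3.1 From Smooth FSP to Smoothing Rules

A method for general games must in particular handle two actions, and all our hard games have two actions. We therefore only specify how a player responds to the *gap* between its two Q-values.

**Definition 3.1** (Smoothing Rule). A smoothing rule consists of continuous functions $\sigma_i,b_i:\mathbb R\to\mathbb R$ for $i\in\{1,2\}$. The response $\sigma_i$ is nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The bonus satisfies $b_i(z)=o(|z|)$ as $|z|\to\infty$.

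At temperature $\lambda>0$, a player with Q-values $q_i(s,\cdot)$ and gap $z_i(s)=q_i(s,1)-q_i(s,0)$ plays $\pi^i(1\,|\,s)=\sigma_i(z_i(s)/\lambda)$.

**Definition 3.2** (Rest Point). A pair $(q,V)$ is an $\epsilon$-rest point if, for all $i,s,a^i$,
$$\big|q_i(s,a^i)-\mathbb E_{\pi^{-i}}[Q_i(s,a^i,a^{-i})]\big|\le\epsilon\lambda,\tag{3.1}$$
$$\big|V_i(s)-\langle\pi^i(\cdot\,|\,s),q_i(s,\cdot)\rangle-\lambda b_i(z_i(s)/\lambda)\big|\le\epsilon\lambda.\tag{3.2}$$
A rest point is a $0$-rest point. One always exists, by Brouwer's theorem and the sublinearity of $b_i$.

Smooth FSP uses the logistic response, with $b_i$ equal to its entropy. Its rest points are the regularized equilibria. Taking $b_i=0$ gives on-policy evaluation without a bonus, and $b_i(z)=\max\{z,0\}-z\sigma_i(z)$ gives the backup of Q-learning. The definition also covers Euclidean, Tsallis and log-barrier regularization, and best responses under additive noise with a density.

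### 3.2 Local Learners

A *local learner* keeps a memory $m_i(s)\in\mathbb R^d$ at each state and follows
$$\dot m_i(s)=F_i\big(m_i(s),q_i(s,\cdot)\big),\qquad \pi^i(1\,|\,s)=\Pi_i(m_i(s)),\qquad V_i(s)=U_i\big(m_i(s),q_i(s,\cdot)\big),\tag{3.3}$$
where $q_i=\mathbb E_{\pi^{-i}}[r_i+\gamma PV_i]$. The three maps are $C^1$, $\Pi_i$ takes values in $[0,1]$, and $U_i$ is $1$-Lipschitz in $q_i$ for the maximum norm. The memories then determine $V$ through a contraction, so (3.3) is a $C^1$ differential equation.

The learner *implements* a rule at temperature $\lambda$ if the following hold for each constant input $q\in\mathbb R^2$ with gap $z$:

- $F_i(\cdot,q)$ has exactly one zero $m_i^*(q)$, and its Jacobian there is invertible.
- At that zero the outputs are $\sigma_i(z/\lambda)$ and $\langle\pi^i,q\rangle+\lambda b_i(z/\lambda)$.

The continuous-time form of smooth FSP has $F_i=q-\lambda m$, a softmax $\Pi_i$, and $U_i=\langle\pi^i,q\rangle+\lambda H(\pi^i)$. Further memory coordinates can hold a slow critic, averaged policies, momentum or optimistic predictions, with any fixed ratios of timescales.

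## 4 Main Results

### 4.1 Intractability

**Theorem 4.1** (Every Uncoupled Smoothing Is Hard). There is an absolute constant $\gamma_0<1$ with the following property. For every smoothing rule there are $\epsilon,\lambda_0>0$ such that, for all rational $\gamma\in[\gamma_0,1)$ and $\lambda\in(0,\lambda_0]$, finding an $\epsilon$-rest point of a two-action zero-sum Markov game is PPAD-hard. This holds even when $\iota\le(1-\gamma)/(1-\gamma_0)$.

*Proof.* The proof occupies Appendices A–D. ∎

The argument shows that every rule has one of three defects.

- If the bonuses are not negligible, they can be stored in an absorbing state and paid out as general-sum rewards.
- If one player makes mistakes that are costly compared with the other player's precision, then raising a player's payoffs can lower its value, because it prompts the opponent to make fewer mistakes.
- Otherwise, the probability of a mistake of size $s$ is $O(1/s)$. It is then so sensitive to $s$ that raising Player 1's payoff after a *joint* mistake lowers Player 1's value.

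Each defect yields a logical inverter, and inverters suffice to encode circuits.

### 4.2 Instability

**Theorem 4.2** (Every Local Learner Is Unstable). For every smoothing rule there are $\gamma_1<1$ and $\lambda_0>0$ with the following property. Let $\gamma\in[\gamma_1,1)$ and $\lambda\in(0,\lambda_0]$, and take any two local learners that implement the rule at temperature $\lambda$. Then in some two-action zero-sum game with discount factor $\gamma$, the dynamics (3.3) has exactly one rest point, and its Jacobian there has an eigenvalue with positive real part. The initial memories from which the dynamics converges form a null set. If $b_1=b_2=0$, then $\gamma_1$ is an absolute constant.

*Proof.* The proof is in Appendix E. ∎

For continuous-time smooth FSP, convergence of the policies would force convergence of $q$, and hence of $m$. Thus its policies fail to converge from almost every initialization.

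### 4.3 The Influence Threshold for Entropy Regularization

**Theorem 4.3** (Critical Influence).

(I) There are absolute constants $\epsilon,\lambda_0>0$ such that, for all rational $\gamma\in[0.99,1)$ and $\lambda\in(0,\lambda_0]$, it is PPAD-hard to find $\pi$ with $\mathrm{Gap}_\lambda(\pi)\le\epsilon\lambda/(1-\gamma)$ in two-action zero-sum games with $\iota\le100(1-\gamma)$.

(II) Let $|\mathcal A^1|,|\mathcal A^2|\ge2$ and $\iota\le(1-\gamma)/[8\log(|\mathcal A^1||\mathcal A^2|)]$. For every $\lambda>0$ the regularized equilibrium is unique. Value iteration from $V=0$, with a logit equilibrium computed at each state, converges to its values with contraction factor $(1+\gamma)/2$.

*Proof.* The proof is in Appendix F. ∎

With two actions, a Nash equilibrium of the unregularized game has $\mathrm{Gap}_\lambda\le\lambda\log2/(1-\gamma)$. The accuracy in (I) therefore has the best possible order. For comparison with (II), the sufficient condition of [FSP] for comparable players bounds a KL-based influence, on both transitions and rewards, by $O((1-\gamma)^2/\log|\mathcal A^i|)$. That analysis also requires a lower bound on $\lambda$.

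**Remark 4.4** (Scope). Our hard games have rewards of order $\lambda$. The results do not contradict guarantees that allow a smoothing bias or a vanishing temperature. They concern rules that are the same at all states and in all games, and Definition 3.1 excludes a fixed floor of uniform exploration. The constant $\gamma_0$ given by our proof is very close to one.

## A Reductions Between Games

Unmarked norms are maximum norms. Multiplying the rewards, $q$ and $V$ by $\lambda$ converts temperature $1$ into temperature $\lambda$. We therefore set $\lambda=1$, allow rewards bounded by a constant that depends on the rule, and take $\lambda_0$ to be the reciprocal of that constant.

We also assume $b_i(0)=0$. Indeed, subtracting $b_i(0)$ from $b_i$, $b_i(0)/(1-\gamma)$ from $V_i$, and $\gamma b_i(0)/(1-\gamma)$ from $q_i$ preserves (3.1)–(3.2). Both changes of variables apply to local learners as well.

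A *stopping game* has a discount factor $\beta<1$, substochastic transitions, and reward vectors $r=(r_1,r_2)$ that need not sum to zero. Its rest points are defined by the same formulas.

**Lemma A.1** (Simulation). Let $\mathcal G$ be a stopping game with $|r_1+r_2|\le R$. Fix $z^*\in\mathbb R^2$ and let $\omega=b_1(z_1^*)+b_2(z_2^*)$. If $R=0$, put $\bar t=0$. Otherwise assume $\omega\ne0$ and put
$$\bar t=\frac{(2-\beta)R}{(1-\beta)|\omega|}.$$
If $\gamma<1$ and $(1-\gamma)\bar t\le\gamma-\beta$, there is a zero-sum game $\mathcal G'$ with discount factor $\gamma$, two additional absorbing states, and rewards independent of $\gamma$. Its rest points correspond bijectively to those of $\mathcal G$, by restriction and a constant shift of $(q_2,V_2)$.

*Proof.* The absorbing states $s_0$ and $s_1$ pay Player 1 the rewards $0$ and $z_1^*a^1-z_2^*a^2$. Their gaps are $0$ and $z^*$. At every rest point, therefore, $V(s_0)=0$ and $V(s_1)=g/(1-\gamma)$ for a fixed $g\in\mathbb R^2$ with $g_1+g_2=\omega$.

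Let $c=(0,\operatorname{sgn}(\omega)R/(1-\beta))$. For a state and joint action with continuation probability $|P|$, set
$$\tilde r=r+(1-\beta|P|)c,\qquad t=(\tilde r_1+\tilde r_2)/\omega\in[0,\bar t],$$
with $t=0$ if $R=0$. In $\mathcal G'$ the reward vector is $\tilde r-tg$, which sums to zero. The game moves to the old states according to $(\beta/\gamma)P$, to $s_1$ with probability $t(1-\gamma)/\gamma$, and to $s_0$ otherwise. If the old states have values $V+c$, the resulting payoff vector is
$$\tilde r+\beta P(V+c)=r+\beta PV+c.$$
This proves the correspondence. ∎

In our reductions, $\beta,\gamma$ and $P$ are rational, and $(r,|P|)$ ranges over a fixed finite set. At an $\epsilon$-rest point of $\mathcal G'$, the gaps at $s_0,s_1$ are within $2\epsilon$ of the exact ones. By continuity, their values tend to the exact ones as $\epsilon\to0$. Rounding $t$ down, and rounding the rewards, changes the payoffs arbitrarily little. Hence for each $\epsilon'>0$ there are a rational version of $\mathcal G'$ and an $\epsilon>0$, independent of the size of $\mathcal G$, such that its $\epsilon$-rest points give $\epsilon'$-rest points of $\mathcal G$.

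**Lemma A.2** (Slowing Down). Take a game with discount factor $\gamma_0$. Let $\gamma\in[\gamma_0,1)$ and $p=\gamma_0(1-\gamma)/[\gamma(1-\gamma_0)]$. Form the game with discount factor $\gamma$ and the same rewards, which follows $P$ with probability $p$ and otherwise stays in place. Its influence is at most $p\le(1-\gamma)/(1-\gamma_0)$, and its $\epsilon$-rest points give $\epsilon$-rest points of the original game. All regularized values are multiplied by $(1-\gamma_0)/(1-\gamma)$.

*Proof.* Put $\tilde V=(1-\gamma+\gamma p)V=\frac{1-\gamma}{1-\gamma_0}V$ and $\tilde q(s,\cdot)=q(s,\cdot)-\gamma(1-p)V(s)$. Since $\gamma pV=\gamma_0\tilde V$, the gaps and both residuals are unchanged. The same substitution applies to the Bellman equation of any stationary policy pair. ∎

## B Stage Games in Which More Payoff Lowers the Value

Define
$$L_i(z)=\max\{z,0\}-z\sigma_i(z),\qquad \Lambda_i=\sup_zL_i(z),\qquad \Lambda=\max_i\Lambda_i,\qquad \Omega=\sup_{i,z}|b_i(z)|.$$
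These suprema may be infinite, but $L_i(z)=o(|z|)$. Let $\ell_i$ be the least $t\ge0$ with $\sigma_i(-t)\le1/4$ and $\sigma_i(t)\ge3/4$. By continuity, $\ell_i>0$ and one of these is an equality at $\ell_i$. Thus $\Lambda_i\ge\ell_i/4$. Exchanging the names of Player $i$'s actions replaces $\sigma_i(z)$ by $1-\sigma_i(-z)$ and preserves $\Lambda_i$ and $\ell_i$.

We identify a $2\times2$ payoff matrix of Player 1 with its expected payoff $f(x,y)$, where $x,y$ are the players' probabilities of action $1$. An *$\eta$-value* of $f$ is a number within $\eta$ of $f(x,y)$, for some $x,y$ satisfying
$$x=\sigma_1(\partial_xf+e_1),\qquad y=\sigma_2(-\partial_yf+e_2),\qquad |e_1|,|e_2|\le\eta.$$

**Lemma B.1** (Costly Mistakes). Let $0<h<\Lambda_{-i}$ and $\eta\le h/732$. Let $E$ be the indicator that Player $i$ plays $1$. There is a matrix $f$ such that, for all $u\in\mathbb R$, every $\eta$-value $w$ of $f+uE$ satisfies
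$$|w+4u|\le5\max\{\ell_i+\eta,\ |u|-h/122\}+\eta.$$

*Proof.* The case $i=2$ follows from $i=1$ by exchanging the players and negating the payoffs. So let $i=1$. After renaming Player 2's actions, $t\sigma_2(-t)>h$ for some $t>0$. There is then $s>0$ with
$$y_+-y_-\ge\frac h{14s},\qquad\text{where } y_+=\sigma_2(-s),\quad y_-=\sigma_2(-14s/13).$$
Otherwise, summing over $s=t(14/13)^k$ for $k\ge0$ would give $\sigma_2(-t)\le h/t$.

Put $m=3s/13$ and $y_0=(y_++y_-)/2$. Then $m(y_+-y_-)\ge h/61$, so $\eta\le m/12$. Take
$$f(x,y)=m(x+4)(y-y_0).$$
In $f+ux$, Player 1 has gap $z=u+m(y-y_0)$, Player 2 has gap $-m(x+4)$, and the payoff is $-4u+(x+4)z$.

If $z>\ell_1+\eta$, then $x\ge3/4$. Player 2's perturbed gap is then at most $-14m/3$, so $y\le y_-$ and $z\le u-h/122$. If $z<-\ell_1-\eta$, then $x\le1/4$. That gap is then at least $-13m/3$, so $y\ge y_+$ and $z\ge u+h/122$. In all cases $|z|\le\max\{\ell_1+\eta,|u|-h/122\}$, which gives the claim. ∎

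The next lemma is uniform over all rules, which is why $\gamma_0$ is absolute.

**Lemma B.2** (Negative Response). For each $\kappa\in(0,1)$ there is $c\in(0,1)$ with the following property. For every rule with $\Lambda=1$ there are $D,t_0\in[c,1/c]$, a $0/1$ matrix $E$ and matrices $f_1,\dots,f_J$ such that, whenever $|u|\le t_0$ and each $w_j$ is a $c$-value of $f_j+uE$,
$$\Big|\frac1J\sum_{j}w_j+Du\Big|\le\kappa Dt_0.$$

*Proof.* Lemma B.1 gives the conclusion for $\eta$-values, with $J=1$, $D=4$ and $t_0=h/122$, provided also $\ell_i+\eta\le\kappa h/183$. Suppose $\Lambda_2=1$, the other case being symmetric. Put $\theta=\kappa/1000$ and $\eta=\theta^2/8$.

If $\ell_1\le\theta$, use $i=1$ and $h=1/2$. If $\ell_1>\theta$ and $\ell_2\le\theta^2$, use $i=2$ and $h=\theta/4<\Lambda_1$.

In the remaining case, $\ell_1,\ell_2\ge\ell:=\theta^2$. After renaming actions, the nonincreasing functions $\tau_i(s)=\sigma_i(-s)$ satisfy $\tau_i(\ell)\ge1/4$, and $\tau_i(s)\le1/s$ for $s>0$. Implicit constants below depend only on $\ell$.

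*Choosing a density.* Let $S^{-1/4}=\ell^{3/4}/96$. Fix a smooth $\chi$, supported on $[\ell/4,2S]$, that increases to $1$ on $[\ell/4,\ell/2]$, equals $1$ on $[\ell/2,S]$, and decreases on $[S,2S]$. Let $\varphi(s)=\chi(s)s^{-1/4}/Z$ be a probability density, and put
$$\mu_i=\int\varphi\,\tau_i,\qquad \nu_i=\int(s\varphi)'\,\tau_i.$$
Integrating over $[\ell/2,\ell]$ gives $Z\mu_i\ge\ell^{3/4}/8$. Since $(s\varphi)'=\frac34\varphi+\chi's^{3/4}/Z$, we obtain
$$\nu_i\ge\tfrac34\mu_i-S^{-1/4}/Z\ge\tfrac23\mu_i.$$
Hence $D:=\nu_1\mu_2+\nu_2\mu_1-\mu_1\mu_2\ge\mu_1\mu_2/3$, and $D$ is bounded above and below by positive constants. The functions
$$G_i(d)=\int s\varphi(s)\tau_i(s+d)\,ds$$
satisfy $G_i(d)=G_i(0)-\nu_id+O(d^2)$, as one sees by moving the shift onto $s\varphi(s)$.

*The random matrix.* Draw $s_1,s_2$ independently from $\varphi$ and consider the matrix $-s_1x+s_2y+uxy$. Now let $\eta\le1$ be arbitrary and $|u|\le1$. The probabilities underlying any $\eta$-value satisfy
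$$x=\tau_1(s_1-uy-e_1),\qquad y=\tau_2(s_2+ux-e_2).$$
Let $\Delta_i=\tau_i(s_i-|u|-\eta)-\tau_i(s_i+|u|+\eta)$. Smoothness of $\varphi$ gives $\mathbb E\Delta_i=O(|u|+\eta)$. Monotonicity gives $|x-\tau_1(s_1)|\le\Delta_1$ and $|y-\tau_2(s_2)|\le\Delta_2$. Thus $s_1x$ lies between the two numbers
$$s_1\tau_1\big(s_1-u\tau_2(s_2)\pm(|u|\Delta_2+\eta)\big).$$
The shift depends only on $s_2$, so both have expectation $G_1(0)+u\nu_1\mu_2+O(u^2+\eta)$. Likewise, $s_2y$ lies between two bounds with expectation $G_2(0)-u\nu_2\mu_1+O(u^2+\eta)$. Finally, $uxy$ is within $|u|(\Delta_1+\Delta_2)$ of $u\tau_1(s_1)\tau_2(s_2)$.

Every $\eta$-value therefore lies between two continuous functions of $(s_1,s_2,u)$, each with expectation
$$G_2(0)-G_1(0)-Du+O(u^2+\eta).$$
Take $\eta=t_0^2$, with $t_0$ depending only on $\kappa$ and so small that the error is at most $\kappa Dt_0/2$ for $|u|\le t_0$. By uniform continuity, an average over finitely many pairs $(s_1,s_2)$ approximates both expectations to within $\kappa Dt_0/2$, uniformly in $u$. Use these pairs to define $f_j=-s_1x+s_2y+G_1(0)-G_2(0)$, and let $E=xy$. A sufficiently small $c$ covers all three cases. ∎

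## C Inverters

A *gadget* is an acyclic stopping game with an entry distribution and one extra state, the *port*, whose values are prescribed. Moving to a gadget means moving to a state drawn from its entry distribution. We use two types, each with a tolerance $\eta>0$.

- **Type G.** Rewards are general-sum, and the *signal* of a state is $(V_1,V_2)$. An assignment is *valid* if (3.1)–(3.2) hold with error $\eta$ away from the port.
- **Type Z.** Rewards are zero-sum, and the signal is $V_1$. An assignment is *valid* if $V_1(s)$ is an $\eta$-value of $Q_1(s,\cdot,\cdot)$ away from the port.

The *input* $v$ is the signal of the port. The *output* $v'$ is the mean signal under the entry distribution. Let $\psi(u)$ be $-4u$ clipped to $[-1,1]$. Put $\Psi(v)=(\psi(v_1),0)$ for type G and $\Psi=\psi$ for type Z. A gadget is a *$\delta$-inverter at scale $K$* if every valid assignment satisfies
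$$\|v'\|\le K+\delta(K+\|v\|),\tag{C.1}$$
$$\|v'-K\Psi(v/K)\|\le\delta K\quad\text{whenever }\|v\|\le2K.\tag{C.2}$$

**Lemma C.1.** Fix a rational $\delta\in(0,1/8]$. The following $\delta$-inverters exist, with rational transitions and discount factors. The constants $C_\delta,\beta_\delta,\eta_\delta$ depend only on $\delta$.

(i) Type G, with $\beta=1/4$, at every sufficiently large scale $K$. If $\Lambda,\Omega<\infty$, then $K=C_\delta\max\{\Lambda,\Omega\}$ suffices.

(ii) If $\Lambda=\infty$: type Z, with $\beta=1-\delta/50$ and any prescribed tolerance.

(iii) If $\Lambda<\infty$: type Z, with $\beta=\beta_\delta$ and tolerance $\eta_\delta\Lambda$, where $0<\eta_\delta<1$.

*Proof of (i).* Let $\rho=\delta/16$ and $J=\lceil8/\delta\rceil$, and let $\kappa>0$ be small in terms of $\delta$. Take $K$ such that
$$\sigma_i(-\kappa K)\le\kappa,\qquad \sigma_i(\kappa K)\ge1-\kappa,\qquad |b_i(z)|\le\kappa(K+|z|)\ \text{ for all }z.$$
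This holds for all large $K$, and for $K=\max\{\Lambda,\Omega\}/\kappa^2$ when that is finite. Set $\eta=\kappa K$.

Split $[-1/4,1/4]$ into $J$ equal cells with midpoints $\theta_j$. For each $j$ create two states.

- At $X_j$, only Player 1's action matters. Action $1$ pays $(-\rho\theta_jK,K)$ and moves to the port with probability $4\rho$. Action $0$ pays $(0,-K)$.
- At $Y_j$, only Player 2's action matters. Action $1$ pays $(-K,0)$ and moves to $X_j$ with probability $4\rho$. Action $0$ pays $(K,0)$.

Otherwise the game stops. The entry distribution is uniform on the $Y_j$. Up to $2\eta$, the movers' gaps are $\rho(v_1-\theta_jK)$ and $\rho V_2(X_j)$. Let $x,y$ be their probabilities of action $1$. Up to errors $O(\kappa)(K+\|v\|)$,
$$V(X_j)=\big(\rho x(v_1-\theta_jK),\ (2x-1)K+\rho xv_2\big),\qquad V(Y_j)=\big((1-2y)K,\,0\big)+\rho yV(X_j).$$
In particular $\|V(X_j)\|\le2(K+\|v\|)$, which gives (C.1).

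Now let $\|v\|\le2K$, so that $\|V(X_j)\|\le2K$. Suppose $v_1/K$ is not interior to cell $j$, and let $\varsigma=\operatorname{sgn}(v_1/K-\theta_j)$. The gap at $X_j$ has sign $\varsigma$ and size at least $\rho K/(4J)-2\eta\ge\kappa K$. Hence $\varsigma V_2(X_j)\ge K/2$, and then $|1-2y+\varsigma|\le2\kappa$.

The mean of $\operatorname{sgn}(\theta-u)$ over $\theta\in[-1/4,1/4]$ is $\psi(u)$, and at most one cell is exceptional. The error in (C.2) is therefore at most $(2/J+2\rho+O(\kappa))K\le\delta K$. ∎

*Clipping.* For (ii) and (iii), we first build a gadget with output $w\approx-4v$ and then add two states. At the first, Player 1 chooses between moving to the gadget and stopping with $r_1=-K$. At the second, which is the new entry, Player 2 chooses between moving to the first and stopping with $r_1=K$. Moves carry no reward.

When only Player $i$'s action matters, an $\eta$-value is within $L_i(z)+2\eta$ of the exact maximum or minimum, where $z$ is the perturbed gap. With $\bar L(t)=\max_{i,\,|z|\le t}L_i(z)$, we obtain
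$$\big|v'-\min\{\max\{\beta^2w,-\beta K\},K\}\big|\le2\bar L(|w|+2K+2\eta)+4\eta.\tag{C.3}$$
The min–max expression lies in $[-K,K]$, and it is within $2(1-\beta)(|w|+K)$ of $w$ clipped to $[-K,K]$.

*Proof of (ii).* Choose $i$ with $\Lambda_{-i}=\infty$ and apply Lemma B.1 with $h=244K$, for large $K$. Use one state with reward $f$, which moves to the port when $E=1$ and stops otherwise. Then $|w|\le9|v|+O(1)$ for all $v$, and $w=-4\beta v+O(1)$ for $|v|\le2K$, with constants independent of $K$. The right side of (C.3) is thus $o(K+|v|)$ as $K\to\infty$, uniformly in $v$. This gives (C.1). The error in (C.2) is at most $26(1-\beta)K+o(K)\le\delta K$. ∎

*Proof of (iii).* By rescaling payoffs, assume $\Lambda=1$. Apply Lemma B.2 with $\kappa=\delta/216$, and set $\eta_\delta=c$. Let $K_0=4(c^{-2}+6)/\delta$, and choose $K\in[K_0,2K_0]$ so that $p=t_0/(12K)$ is rational. Then $p\le1$ and $Dp\le1/10$. Choose $\beta$, depending only on $\delta$, so close to $1$ that
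$$1-\beta\le\delta/120,\qquad (1-\beta)(14K+Dt_0)\le\kappa Dt_0.$$
Let $N$ be the least integer with $(1+Dp)^N\ge5$.

Build layers $1,\dots,N$, each with $J$ states. State $j$ of layer $k$ has reward $f_j$. After the joint action $a$, it moves to the port with probability $pE(a)$. Otherwise it moves to a uniformly random state of layer $k-1$, or stops if $k=1$. The entry is uniform on layer $N$.

Let $|v|\le2K$. Let $w_k$ be the mean signal of layer $k$, with $w_0=0$, and put $d_k=v-w_k$. The payoff matrices in layer $k$ are $f_j+\beta w_{k-1}+\beta pd_{k-1}E$. If $|d_{k-1}|\le12K$, Lemma B.2 gives
$$|d_k-(1+Dp)d_{k-1}|\le\kappa Dt_0+(1-\beta)(14K+Dt_0)\le2\kappa Dt_0.$$
Since $(1+Dp)^N\le5.5$, induction yields
$$|d_k-(1+Dp)^kv|\le2\kappa Dt_0\cdot\frac{4.5}{Dp}=\frac{\delta K}2,\qquad |d_k|\le12K.$$
Thus $|w_N+4v|\le\delta K/2+Dt_0$.

Now clip. The right side of (C.3) is at most $6$ for every input, which gives (C.1). The error in (C.2) is at most $\delta K/2+Dt_0+6+30(1-\beta)K\le\delta K$. ∎

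## D Proof of Theorem 4.1

**Pure-Circuit.** An instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following constraints.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**Wiring.** Take $\delta=1/8$. We can feed an inverter the average output of one or two inverters, plus a shift $\xi$. To do so, redirect each transition to the port, of probability $p$ say, equally to those inverters, and add $\beta p\xi$ to the reward. In type Z, Player 2 receives the opposite amount. In type G, the resulting stopping games have $R\le2K$ when $\|\xi\|\le K/2$.

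We shift only Player 1's signal, by at most $K/2$. In a valid assignment, let $M$ be the largest output norm. By (C.1), $M\le K+(3K/2+M)/8$, so every input has norm below $2K$. Write $v_1,v_1'$ for Player 1's signals. By (C.2),
$$|v_1'|\le\tfrac54K,\qquad v_1\ge\tfrac14K\ \Rightarrow\ v_1'\le-\tfrac45K,\qquad v_1\le-\tfrac14K\ \Rightarrow\ v_1'\ge\tfrac45K.\tag{D.1}$$
Decode an output as $1$ if $v_1'\ge T_+$, as $0$ if $v_1'\le-T_-$, and as $\bot$ otherwise. Any $T_\pm\in[3K/4,4K/5]$ will do, so the thresholds can be rational in the coordinates of the unnormalized rule.

A NOR gate is one inverter, fed with the average of the two inputs plus $K/2$. This is at most $-K/4$ if both inputs are $0$, and at least $K/4$ if one is $1$.

A PURIFY gate with input signal $u$ passes each of $u+K/4$ and $u-K/4$ through two inverters in series. If $u\ge0$, the first output is $1$. If $u\le0$, the second is $0$. If the input is in $\{0,1\}$, both outputs copy it. Every valid assignment therefore solves the circuit.

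**Validity.** For type G, an $\eta$-rest point is valid by definition. For type Z, adding the two players' equations at an $\epsilon'$-rest point gives
$$\|V_1+V_2\|\le(2\Omega+4\epsilon')/(1-\beta).\tag{D.2}$$
The gaps differ from those computed from $(Q_1,-Q_1)$ by at most $2\|V_1+V_2\|+2\epsilon'$. Also $|V_1-\mathbb E_\pi Q_1|\le\Omega+2\epsilon'$. The assignment is thus valid with tolerance $(5\Omega+10\epsilon')/(1-\beta)$.

**Choice of inverter.** Let $\omega_0=\eta_\delta(1-\beta_\delta)/10$. The following four cases are exhaustive.

1. If $\Lambda<\infty$ and $\Omega\le\omega_0\Lambda$, use Lemma C.1(iii) with $\epsilon'=\omega_0\Lambda/2$. Here $\bar t=0$.
2. If $\Lambda=\infty$ and $\Omega<\infty$, use Lemma C.1(ii) with $\epsilon'=1$ and tolerance $(5\Omega+10)/(1-\beta)$. Again $\bar t=0$.
3. If $\omega_0\Lambda<\Omega<\infty$, use Lemma C.1(i) with $K\le C_\delta\Omega/\omega_0$. Choose $z^*$ with one coordinate zero and $|\omega|\ge\Omega/2$. Then $\bar t\le5K/|\omega|\le10C_\delta/\omega_0$.
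4. If $\Omega=\infty$, use Lemma C.1(i) and choose $z^*$ with $|\omega|\ge K$. Then $\bar t\le5$.

In every case, $\bar t$ and $1/(1-\beta)$ are bounded by absolute constants. A single rational $\gamma_0<1$ therefore satisfies the condition of Lemma A.1 for all rules. That lemma and the paragraph following it give the reduction at $\gamma_0$. It takes polynomial time, because the gadget is fixed by the rule. Lemma A.2 extends it to all $\gamma\ge\gamma_0$, with the stated influence. ∎

## E Proof of Theorem 4.2

By the implicit function theorem, $m_i^*$ is $C^1$, and hence so are $\sigma_i$ and $b_i$. Take an inverter with $\delta=1/5000$, of type G if $\Omega>0$ and of type Z if $\Omega=0$. In type Z, we give the port the values $(v,-v)$.

**Step 1: The inverter is a $C^1$ map.** Solve the exact rest equations backward through the gadget. At each state they read
$$x=\sigma_1(\alpha_1+k_1y),\qquad y=\sigma_2(\alpha_2+k_2x),\qquad k_1k_2\le0.\tag{E.1}$$
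Indeed, $k_1=k_2=0$ in type G. In type Z, $V_2=-V_1$ by induction, so $k_2=-k_1$. Since $1-k_1k_2\sigma_1'\sigma_2'\ge1$, the solution is unique and $C^1$ in the input. Let $g$ be the input–output map, with both signals divided by $K$.

**Step 2: Control of the derivative.** A *block* is a uniform lottery over copies of the inverter, whose inputs are shifted by $K\xi$. Here $\xi$ ranges over a fine grid in the cube $\|\xi\|\le1/100$. The block's map $\hat g(v)$ is the average of $g(v+\xi)$.

On $\|v\|\le1/4$, the map $\Psi$ is linear and $\|g-\Psi\|\le\delta$. For $\|v\|\le1/8$, the fundamental theorem of calculus bounds the cube average of each partial derivative of $g-\Psi$ by $100\delta=1/50$. For a sufficiently fine grid,
$$\|D\hat g(v)-D\Psi(0)\|\le1/10\qquad\text{for }\|v\|\le1/8.\tag{E.2}$$
Also $\|\hat g-\Psi\|\le0.05$ on $\|v\|\le3/2$.

**Step 3: An odd ring has one rest point.** Wire an odd number $n$ of blocks in a cycle. Apply Lemma A.1, which determines $\gamma_1$ and $\lambda_0$. When $\Omega=0$, we have $\bar t=0$, so $\gamma_1$ is absolute. By Step 1, and by (D.2) in type Z, rest points correspond to cyclic sequences $v^{j+1}=\hat g(v^j)$. By (C.1), all such $v^j$ have norm at most $3/2$.

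If $|v_1^j|>0.02$, then $v_1^{j+1}$ has the opposite sign and size above $0.03$. This cannot continue around an odd cycle. Hence $|v_1^j|\le0.02$ and $\|v^j\|\le0.05$ for all $j$.

Let $\Delta$ be the largest distance between corresponding terms of two solutions. By (E.2), their first coordinates differ by at most $1.1\Delta/4$, and their second coordinates, if present, by at most $0.1\Delta$. So $\Delta=0$. The unique solution is invariant under rotation, hence equal to a constant $v^*$. By (E.2), the trace of $D\hat g(v^*)$ is at most $-3.8$, so this matrix has an eigenvalue of modulus above $1$.

**Step 4: Long rings are unstable.** The absorbing states evolve autonomously, so we hold them at rest. Linearize (3.3) on one block, with memory perturbation $m$ and input and output perturbations $v,v'\in\mathbb R^2$:
$$\dot m=\mathsf Am+\mathsf Bv,\qquad v'=\mathsf Cm+\mathsf Dv.$$
These matrices do not depend on $n$. The Lipschitz condition on $U_i$ gives $\|\mathsf D\|\le\gamma$.

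We claim that $\mathsf A$ is invertible. By acyclicity it is block triangular, with one diagonal block per state. A kernel vector of a diagonal block satisfies $dm_i=Dm_i^*\,dq_i$. Hence $dx=\sigma_1'k_1\,dy$ and $dy=\sigma_2'k_2\,dx$. By (E.1), $dx=dy=0$, so $dq=0$ and $dm=0$.

Let $G(\zeta)=\mathsf D+\mathsf C(\zeta I-\mathsf A)^{-1}\mathsf B$. Differentiating the rest equations gives $G(0)=D\hat g(v^*)$ in type G. In type Z, it shows that $(1,-1)$ is an eigenvector of $G(0)$ with eigenvalue $\hat g'(v^*)$. The spectral radius of $G$ is thus above $1$ near $0$, and below $1$ near infinity.

The open right half-plane, with the eigenvalues of $\mathsf A$ removed, is connected. It therefore contains a point $\zeta_0$ at which $G$ has an eigenvalue $w_0$ of modulus $1$. The holomorphic function $\det(w_0I-G(\zeta))$ is not identically zero. By Rouché's theorem, for every $w$ near $w_0$, the function $\det(wI-G(\zeta))$ has a zero $\zeta$ in this domain. For large odd $n$ we can choose such a $w$ with $w^n=1$.

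Take $u\ne0$ with $G(\zeta)u=wu$. Give block $j$ the input $w^ju$ and the memory perturbation $w^j(\zeta I-\mathsf A)^{-1}\mathsf Bu$. This perturbation is nonzero, since otherwise $\mathsf Du=wu$. It is an eigenvector of the ring's Jacobian with eigenvalue $\zeta$, and $\operatorname{Re}\zeta>0$.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), orbits that remain sufficiently near the rest point lie on a manifold of positive codimension. Every convergent orbit is on that manifold at some integer time. The flow maps are local diffeomorphisms, so the initial points of such orbits form a null set. ∎

## F Proof of Theorem 4.3

**Part (I).** Use the gadget of Lemma C.1(i) with $J=1$, $\theta_1=0$, $\rho=\beta=1/4$ and $K=24$, wired as in Appendix D. We verify (D.1) directly. Let $\phi(z)=\log((1+e^z)/2)$, so that $|\phi(z)|\le|z|$. At an $\epsilon'$-rest point, up to errors $O(\epsilon')$,
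$$V_1(X)=\phi(v_1/4),\qquad V_2(X)=24\tanh(v_1/8)+xv_2/4,$$
$$V_2(Y)=\phi(V_2(X)/4),\qquad V_1(Y)=-24\tanh(V_2(X)/8)+yV_1(X)/4.$$
We suppress these errors below. Let $M_i$ be the largest $|V_i(Y)|$ in the network. Then $M_1\le24+(M_1+12)/16$ and $M_2\le6+M_2/16$. Hence $M_1\le26.4$, $|xv_2/4|\le1.6$ and $|yV_1(X)/4|\le2.4$.

If $v_1\ge6$, then $V_2(X)\ge24\tanh(0.75)-1.6>13.6$, and so
$$V_1(Y)\le-24\tanh(1.7)+2.4<-20.$$
The case $v_1\le-6$ is symmetric. Thus (D.1) holds for small $\epsilon'$.

Here $R=27$. The normalized bonus tends to $-\log2$, so we can choose $z^*$ with $|\omega|\ge1$. Then $\bar t\le63$, and Lemma A.1 applies at $\gamma=0.99$, because $0.63\le0.74$.

In the resulting game, suppose $\mathrm{Gap}_1(\pi)\le\alpha$. Let $V$ be the regularized values of $\pi$ and $q$ its marginalized Q-values. By soft policy improvement, at each state,
$$\mathrm{KL}\big(\pi^i\,\|\,\mathrm{softmax}(q_i)\big)=\log\textstyle\sum_ae^{q_i(a)}-V_i\le\alpha.$$
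The payoffs are bounded by an absolute constant, so Pinsker's inequality shows that $(q,V)$ is an $O(\sqrt\alpha)$-rest point. This proves hardness at $\gamma=0.99$. Lemma A.2 gives the stated accuracy and influence for larger $\gamma$.

**Part (II).** Scale so that $\lambda=1$. No bound on the rewards is used. Let $H_0=\log(|\mathcal A^1||\mathcal A^2|)$, and consider the closed convex set
$$\mathcal D=\{V:\ 0\le V_1+V_2\le H_0/(1-\gamma)\}.$$
Fix $V\in\mathcal D$ and a state. The entries of $Z=Q_1+Q_2$ lie in an interval of length $\iota H_0/(1-\gamma)\le1/8$.

A logit equilibrium $x\propto\exp(Q_1y)$, $y\propto\exp(Q_2^\top x)$ exists by Brouwer's theorem. For the difference of two such equilibria, Pinsker's inequality gives
$$\|\Delta x\|_1^2+\|\Delta y\|_1^2\le\Delta x^\top Z\Delta y\le\|\Delta x\|_1\|\Delta y\|_1/16,$$
so the equilibrium is unique. Define
$$(\mathcal TV)_1=x^\top Q_1y+H(x),\qquad (\mathcal TV)_2=x^\top Q_2y+H(y).$$
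Then $\mathcal T$ maps $\mathcal D$ into itself. By the soft Bellman equation, its fixed points correspond exactly to the regularized equilibria.

Differentiate in a direction $\dot V$ with $\|\dot V\|\le1$, and put
$$N^2=\sum_a\dot x_a^2/x_a+\sum_a\dot y_a^2/y_a\ \ge\ \|\dot x\|_1^2+\|\dot y\|_1^2.$$
The entries of $\dot Q_i$ lie in an interval of length $2\iota$. The differentiated logit equations therefore give
$$N^2=\dot x^\top Z\dot y+\dot x^\top\dot Q_1y+x^\top\dot Q_2\dot y\le N^2/32+\sqrt2\,\iota N.$$
With $\dot V=0$ the same computation forces $N=0$, which justifies the use of the implicit function theorem. In general it gives $N\le2\iota$.

The derivative of $(\mathcal TV)_1$ is
$$x^\top\dot Q_1y+x^\top Z\dot y-\langle\log y,\dot y\rangle.$$
Since $\log^2$ is concave on $[e,\infty)$, Jensen's inequality gives
$$\sum_ay_a\log^2y_a\le\sum_ay_a\log^2(e/y_a)\le(1+\log|\mathcal A^2|)^2.$$
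By the Cauchy–Schwarz inequality, the derivative has absolute value at most
$$\gamma+N\big(\tfrac1{16}+1+\log|\mathcal A^2|\big)\le\gamma+4\iota H_0\le\frac{1+\gamma}2.$$
The same bound holds for Player 2. Thus $\mathcal T$ is a contraction on $\mathcal D$ with factor $(1+\gamma)/2$, which completes the proof. ∎
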